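# Minimax Sample Complexity of Bregman Policy Optimization in the KL and Fisher Geometries

Claude

*Autonomous unpublished manuscript*

## Abstract

For strongly convex mirror maps, variance reduction lowers the number of trajectories needed to find an $\epsilon$-stationary policy from $\epsilon^{-4}$ to $\epsilon^{-3}$. The two geometries used most in practice, the KL divergence of trust-region methods and the Fisher metric of natural policy gradient, need not be strongly convex. We determine the minimax sample complexity in these geometries up to logarithmic factors.

For an arbitrary finite policy class $\Pi$, finding a trust-region stationary policy takes $\tilde\Theta(\epsilon^{-4}\log|\Pi|)$ trajectories. For smooth classes with $d$ parameters whose Fisher matrix is damped by, or bounded below by, $\nu\ge\epsilon^2$, making the natural gradient $\epsilon$-small takes $\tilde\Theta(d\,\epsilon^{-3}\nu^{-1/2})$ trajectories from policies in the class. For linear-Gaussian policies the complexity is $\tilde\Theta\big(d\,\epsilon^{-3}/(\epsilon+\sqrt\nu)\big)$ all the way down to $\nu=0$. Hence the gain from variance reduction disappears as the Fisher matrix degenerates. The upper bounds need no assumption on importance weights, and the lower bounds allow unlimited computation and data reuse.

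## 1 Introduction

Natural policy gradient (NPG) (Kakade, 2001), TRPO (Schulman et al., 2015) and mirror descent policy optimization (MDPO) (Tomar et al., 2022) measure the size of an update by how much it changes the agent's behavior. Their global convergence is understood when the policy class is tabular or has a small approximation error (Shani et al., 2020; Agarwal et al., 2021). For a general class, the usual goal is a stationary policy.

Huang, Gao and Huang (2022) gave a common nonconvex framework for such methods. Their algorithms BGPO and VR-BGPO accept any $\nu$-strongly convex mirror maps and use $\tilde O(\epsilon^{-4})$ and $\tilde O(\epsilon^{-3})$ trajectories. They obtain versions of NPG and MDPO as special cases.

However, their constants grow polynomially in $1/\nu$. For NPG and MDPO, $\nu$ is the least eigenvalue of the Fisher matrix, which is small as soon as some parameter matters only in rarely visited states. Their comparison table records the complexity of MDPO itself as unknown. This leaves the following question.

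> *How many trajectories are needed to find a stationary policy in the KL and Fisher geometries, and does variance reduction help there?*

Our contributions are as follows.

a) We give an algorithm that finds a trust-region stationary policy in any policy class with $\tilde O(\epsilon^{-4}\log|\Pi|)$ trajectories. For infinite classes a covering number replaces $|\Pi|$.

b) For smooth classes, the same algorithm makes the $\nu$-damped natural gradient $\epsilon$-small with $\tilde O(d\epsilon^{-3}\nu^{-1/2})$ trajectories. The smoothness constant enters only through a logarithm.

c) We prove matching information-theoretic lower bounds. These are our main results. For the natural gradient, the hard instances use linear-Gaussian policies and one decision per episode, and the learner knows the Fisher matrix. The dimension may be as small as $O(\log^2(1/\epsilon))$.

**Table 1.** Trajectories needed for an $\epsilon$-stationary policy. $W$ bounds the variance of the importance weights.

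| Reference | Geometry | Needs $W$ | Upper bound | Lower bound |
|---|---|---|---|---|
| Huang et al. (2022), BGPO | $\nu$-strongly convex | no | $\mathrm{poly}(1/\nu)\,\tilde O(\epsilon^{-4})$ | – |
| Huang et al. (2022), VR-BGPO | $\nu$-strongly convex | yes | $\mathrm{poly}(1/\nu)\,\tilde O(\epsilon^{-3})$ | – |
| Paczolay et al. (2024) | Euclidean | no | $O(\epsilon^{-3})$ | $\Omega(\epsilon^{-3})$ |
| Theorems 1 and 4 | trust region, any class | no | $\tilde O(\epsilon^{-4}\log\lvert\Pi\rvert)$ | matching |
| Theorems 2 and 3 | Fisher, $\nu\ge\epsilon^2$ | no | $\tilde O(d\epsilon^{-3}\nu^{-1/2})$ | matching |
| Corollary 1 | Fisher, linear-Gaussian, $\nu=0$ | no | $\tilde O(d\epsilon^{-4})$ | matching |

## 2 Related Works

### 2.1 Mirror Descent in RL

Global guarantees for NPG and policy mirror descent rest on structure such as compatible approximation, Fisher non-degeneracy or gradient dominance (Liu et al., 2020; Agarwal et al., 2021; Sherman et al., 2025). Cesani et al. (2026) and Barua and Khodadadian (2026) prove lower bounds for global optimality in structured settings. We assume no approximation or dominance condition.

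Our stationarity measures are of the proximal and gradient-mapping types used for nonconvex mirror descent (Zhang and He, 2018; Fatkhullin and He, 2024).

### 2.2 Variance Reduction and Lower Bounds

Variance-reduced policy gradient began with Papini et al. (2018). Paczolay et al. (2024) removed the importance-weight assumption and proved an $\Omega(\epsilon^{-3})$ bound for the Euclidean gradient. Under that assumption, Montenegro et al. (2026) reach a dimension-dependent $\tilde O(\epsilon^{-2})$ by reusing trajectories.

Our surrogate penalizes an importance-sampling estimate by an empirical deviation, as in Swaminathan and Joachims (2015) and Metelli et al. (2018). Its analysis uses the triangle-inequality argument behind the variational principle of Ekeland (1974).

The lower bounds borrow chains of hidden random directions from Carmon et al. (2020) and Arjevani et al. (2023), hidden paths from local search (Aldous, 1983; Hubáček and Yogev, 2017), and recursive checkpointing from Bennett (1989). Oracle lower bounds do not transfer directly to our setting, because the learner knows the policy class and can re-evaluate each trajectory under every policy.

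## 3 Preliminaries

### 3.1 Notations

The letters $c,C$ denote positive absolute constants that may change between lines. We write $\|v\|_A^2=v^\top Av$. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of logarithms of the problem parameters. Throughout, $\epsilon,\delta\in(0,1/2]$.

### 3.2 Markov Decision Process

In an unknown episodic MDP with horizon $H$, a policy $\pi$ induces a density $p_\pi$ on trajectories $\tau$. Returns are normalized to $r(\tau)\in[0,1]$, and $J(\pi)=\int p_\pi r$. The ratio
$$p_{\pi'}(\tau)/p_\pi(\tau)=\prod_t\pi'(a_t|s_t)/\pi(a_t|s_t)$$
can be computed without knowing the dynamics.

A *learner* knows the class $\Pi$, collects trajectories adaptively, and outputs a member of $\Pi$. It may be randomized and has unlimited computation and memory. It is *in-class* if every policy it executes belongs to $\Pi$, as for NPG, TRPO, MDPO and VR-BGPO.

### 3.3 Stationarity

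Let $d_H^2(\pi,\pi')=\int(\sqrt{p_\pi}-\sqrt{p_{\pi'}})^2$ be the squared Hellinger distance. It is at most the KL divergence in either direction. Also $|J(\pi)-J(\pi')|\le d_H(\pi,\pi')$.

**Definition 1.** A policy $\pi\in\Pi$ is *$\epsilon$-stationary* in $\Pi$ if
$$J(\pi')-5\,d_H^2(\pi',\pi)\le J(\pi)+\epsilon^2\qquad\text{for all }\pi'\in\Pi .$$

The same inequality then holds with either KL divergence in place of $d_H^2$. So an exact KL-proximal step of size $1/5$ gains at most $\epsilon^2$ beyond its penalty. Likewise, a trust region of KL radius $\epsilon^2$ contains no improvement above $6\epsilon^2$, whereas in general it can contain one of order $\epsilon$.

Some restriction on the step size is needed. If $5$ is replaced by a constant below $1/2$, then for small $\epsilon$ the task includes finding the only rewarding arm among $|\Pi|$ arms.

Now let $\Pi=\{\pi_\theta:\theta\in\Theta\}$ with $\Theta\subset\mathbb R^d$ compact and convex. Write $g_\theta=\nabla\log p_\theta$ for the score and $F(\theta)=\mathbb E_\theta[g_\theta g_\theta^\top]$ for the Fisher matrix.

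**Definition 2.** For $\nu\ge0$ and $A=F(\theta)+\nu I$, let
$$\Delta^+\in\arg\max_{\Delta\in\Theta-\theta}\Big\{\langle\nabla J(\theta),\Delta\rangle-\tfrac12\|\Delta\|_A^2\Big\},\qquad \mathcal N_\nu(\theta)=\|\Delta^+\|_A .$$

Here $-\Delta^+$ is the Bregman gradient of Huang et al. (2022) for the Fisher mirror map and unit step size. When the constraint is inactive, $\mathcal N_0^2=\nabla J^\top F^{+}\nabla J$. Optimality of $\Delta^+$ gives
$$\mathcal N_\nu(\theta)^2\le\langle\nabla J(\theta),\Delta^+\rangle. \tag{1}$$

A *linear-Gaussian* class has $\pi_\theta(\cdot|s)=N(B(s)\theta,I)$ for known feature matrices $B(s)$.

## 4 Policy Optimization with an Unsquared Penalty

Given a batch from $\pi_k$ with empirical mean $\hat{\mathbb E}$, define the clipped weight $\bar w_\pi=\min\{p_\pi/p_{\pi_k},8\}$ and
$$\hat S(\pi)=\hat{\mathbb E}\big[(\bar w_\pi-1)(1+r)\big],\qquad \hat V(\pi,\pi')=\big(\hat{\mathbb E}(\bar w_\pi-\bar w_{\pi'})^2\big)^{1/2}.$$

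**Algorithm 1.**

*Input:* a finite set $\Pi_0\subseteq\Pi$, a policy $\pi_1\in\Pi_0$, a pseudometric $\varrho$ on $\Pi_0$, a batch size $N$, and $\epsilon$. Set $\eta=\epsilon/200$.

For $k=1,2,\dots$:

1. Sample $N$ trajectories from $\pi_k$.
2. If $k\ge2$ and at most a fraction $\epsilon^2/40$ of them satisfy $p_{\pi_k}>2p_{\pi_{k-1}}$, return $\pi_k$.
3. Choose $\pi_{k+1}\in\arg\max_{\pi\in\Pi_0}\big\{\hat S(\pi)-2\eta\hat V(\pi,\pi_k)-2\eta\varrho(\pi,\pi_k)\big\}$.

The penalty in step 3 is a distance rather than a squared distance. By the triangle inequality, $\pi_{k+1}$ is therefore nearly stationary for the surrogate, however far it lies from $\pi_k$. Step 2 tests whether the previous batch still covers the new policy. If it does, the new policy is nearly stationary for $J$. If it does not, the policy has moved far, so $J$ has increased.

## 5 Convergence Analysis

All proofs are in Appendix A.

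### 5.1 Arbitrary Policy Classes

**Theorem 1.** *Suppose every policy in $\Pi$ is within Hellinger distance $\epsilon^2/40$ of $\Pi_0$. Run Algorithm 1 with $\varrho=0$ and $N=\lceil C\epsilon^{-2}\log(|\Pi_0|/(\epsilon\delta))\rceil$. With probability at least $1-\delta$, it uses*
$$O\Big(\epsilon^{-4}\log\frac{|\Pi_0|}{\epsilon\delta}\Big)$$
*trajectories and returns a policy $\hat\pi$ that is $\epsilon$-stationary in $\Pi$ and satisfies $J(\hat\pi)\ge J(\pi_1)-\epsilon^2$.*

**Remark 1.** For finite classes take $\Pi_0=\Pi$. The bound then does not depend on the horizon or on the state and action spaces.

### 5.2 Natural Policy Gradient

Let $\Theta$ have diameter at most $R$, where $R\ge1$. Let the policy densities be positive and twice continuously differentiable in $\theta$.

**Assumption 1.** $\mathbb E_\theta\exp\langle v,g_\theta\rangle\le\exp(\|v\|^2/2)$ for all $\theta\in\Theta$ and $v\in\mathbb R^d$.

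**Assumption 2.** $\mathbb E_\theta\|\nabla^2\log p_\theta\|^2\le M^2$ for all $\theta\in\Theta$, where $M\ge1$.

The usual bounds $\|\nabla\log\pi_\theta\|\le C_g$ and $\|\nabla^2\log\pi_\theta\|\le C_h$ imply both assumptions after $\theta$ is rescaled by $C_g\sqrt H$, by the Azuma–Hoeffding inequality. The rescaling fixes the units of $\nu$ and leaves $\mathcal N_0$ unchanged. Linear-Gaussian classes with $\sum_tB(s_t)^\top B(s_t)\preceq I$ also satisfy both.

Assumption 1 gives $F\preceq I$. Hence $d_H(\pi_\theta,\pi_{\theta'})\le\frac12\|\theta-\theta'\|$, and Theorem 1 applies with $\log|\Pi_0|=O(d\log(R/\epsilon))$.

**Theorem 2.** *Let Assumptions 1 and 2 hold and let $\nu\in[\epsilon^2,1]$. Run Algorithm 1 on an $\epsilon^4/(MR^2)$-net of $\Theta$, with $\varrho(\theta,\theta')=\sqrt\nu\|\theta-\theta'\|$ and*
$$N=\big\lceil Cd\epsilon^{-2}\log(1/\epsilon)\log(MR/(\epsilon\delta))\big\rceil.$$
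*With probability at least $1-\delta$, it uses $\tilde O(d\epsilon^{-3}\nu^{-1/2})$ trajectories and returns $\hat\theta$ with $\mathcal N_\nu(\hat\theta)\le C\epsilon$. If $F(\hat\theta)\succeq\nu I$, then also $\mathcal N_0(\hat\theta)\le C\epsilon$.*

**Remark 2.** The rate moves from $\epsilon^{-3}$ at constant $\nu$ to $\epsilon^{-4}$ at $\nu=\epsilon^2$. These are the rates of VR-BGPO and BGPO.

## 6 Lower Bounds

**Theorem 3.** *Let $\Lambda=\lceil\log_2(d/\epsilon)\rceil$. Suppose $d\ge C\Lambda^2$, $\epsilon\le c\Lambda^{-5}$ and $\nu\in[0,1/2]$. There are a linear-Gaussian class with $d$ parameters and a family of MDPs of horizon two with the following properties.*

*Assumptions 1 and 2 hold with $M=1$ and $R=\tilde O(\epsilon^{-2})$. The Fisher matrix is the same for all $\theta$ and all MDPs in the family, and $F\succeq\nu I$.*

*(a) For every in-class learner that uses at most*
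$$\frac{c\,d}{\Lambda^{16}\,\epsilon^3(\epsilon+\sqrt\nu)}$$
*trajectories, there is an MDP in the family on which its output satisfies $\min\{\mathcal N_0,\mathcal N_\nu\}>\epsilon$ with probability at least $1/2$.*

*(b) For arbitrary learners, the same holds without the factor $d$.*

**Corollary 1.** *In this range of parameters, consider linear-Gaussian classes that satisfy Assumptions 1 and 2 and $F\succeq\nu I$. The minimax number of trajectories that an in-class learner needs to reach $\mathcal N_0\le\epsilon$ with probability $2/3$ is*
$$\tilde\Theta\Big(\frac{d}{\epsilon^3(\epsilon+\sqrt\nu)}\Big).$$

The next result shows that Theorem 1 is optimal even among learners that explore outside the class.

**Theorem 4.** *Let $\Lambda'=\log(D/\epsilon)$. Suppose $D\ge C\Lambda'^3$ and $\epsilon\le c\Lambda'^{-5}$. There is a finite class $\Pi$ with $\log|\Pi|\le D$ with the following property. Any learner that finds an $\epsilon$-stationary policy with probability $2/3$ in every MDP of horizon two needs at least $cD\epsilon^{-4}\Lambda'^{-17}$ trajectories.*

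**Remark 3.** The exponent comes from rare states. Completely changing the policy in a state of probability $m$ makes old data from that state useless, but has Fisher length only about $\sqrt m$. On a landscape of slope $\epsilon$, such a change gains $\epsilon\sqrt m$. So about $1/(\epsilon\sqrt m)$ changes can be required in sequence, each costing $d/\epsilon^2$ trajectories. The gain cannot exceed $m$, which forces $m\gtrsim\epsilon^2$.

The main difficulty is that a rare state cannot hold the accumulated return, and the parameters cannot record the whole past. Our construction passes the return up a hierarchy of more frequent states, as a binary counter passes carries. It does so without creating any other stationary point, including saddle points.

## 7 Conclusion

We determined the sample complexity of stationary policies in the KL and Fisher geometries. The worst-case exponent is four, and Fisher non-degeneracy or damping improves the bound by a factor of about $\sqrt\nu/\epsilon$.

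The results count trajectories. Step 3 of Algorithm 1 is an exact nonconvex maximization, and we make no claim about running time. We have not optimized the logarithms. Two cases remain open: an upper bound for $\mathcal N_\nu$ with $\nu\ll\epsilon^2$ beyond linear-Gaussian classes, and the factor $d$ in Theorem 3(b).

## References

- A. Agarwal, S. Kakade, J. Lee, G. Mahajan. On the theory of policy gradient methods. *JMLR*, 2021.
- D. Aldous. Minimization algorithms and random walk on the $d$-cube. *Annals of Probability*, 1983.
- Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 2023.
- A. Barua, S. Khodadadian. Nearly minimax-optimal sample complexity of natural policy gradient with a matching information-theoretic lower bound. arXiv:2611.28628, 2026.
- C. Bennett. Time/space trade-offs for reversible computation. *SIAM Journal on Computing*, 1989.
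- Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.
- L. Cesani, M. Papini, M. Restelli. Variance-reduced policy gradient is nearly minimax-optimal. arXiv:2610.13692, 2026.
- I. Ekeland. On the variational principle. *Journal of Mathematical Analysis and Applications*, 1974.
- I. Fatkhullin, N. He. Taming nonconvex stochastic mirror descent with general Bregman divergence. *AISTATS*, 2024.
- F. Huang, S. Gao, H. Huang. Bregman gradient policy optimization. *ICLR*, 2022.
- P. Hubáček, E. Yogev. Hardness of continuous local search. *SODA*, 2017.
- S. Kakade. A natural policy gradient. *NeurIPS*, 2001.
- N. Le Roux. Efficient iterative policy optimization. arXiv:1612.08967, 2016.
- Y. Liu, K. Zhang, T. Başar, W. Yin. An improved analysis of (variance-reduced) policy gradient and natural policy gradient methods. *NeurIPS*, 2020.
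- A. Metelli, M. Papini, F. Faccio, M. Restelli. Policy optimization via importance sampling. *NeurIPS*, 2018.
- A. Montenegro, F. Mansutti, M. Mussi, M. Papini, A. Metelli. Reusing trajectories in policy gradients enables fast convergence. *ICML*, 2026.
- G. Paczolay, M. Papini, A. Metelli, I. Harmati, M. Restelli. Sample complexity of variance-reduced policy gradient: weaker assumptions and lower bounds. *Machine Learning*, 2024.
- M. Papini, D. Binaghi, G. Canonaco, M. Pirotta, M. Restelli. Stochastic variance-reduced policy gradient. *ICML*, 2018.
- J. Schulman, S. Levine, P. Abbeel, M. Jordan, P. Moritz. Trust region policy optimization. *ICML*, 2015.
- L. Shani, Y. Efroni, S. Mannor. Adaptive trust region policy optimization. *AAAI*, 2020.
- U. Sherman, T. Koren, Y. Mansour. Convergence of policy mirror descent beyond compatible function approximation. *ICML*, 2025.
- A. Swaminathan, T. Joachims. Counterfactual risk minimization. *ICML*, 2015.
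- M. Tomar, L. Shani, Y. Efroni, M. Ghavamzadeh. Mirror descent policy optimization. *ICLR*, 2022.
- S. Zhang, N. He. On the convergence rate of stochastic mirror descent for nonsmooth nonconvex optimization. arXiv:1806.04781, 2018.

## A Appendix

We begin with lemmas used in several proofs. In round $k$, let $\mathbb E$ be the expectation under $\pi_k$, and let $S,V$ be the population versions of $\hat S,\hat V$. Put
$$e_\pi=(p_\pi-8p_{\pi_k})_+,\qquad U(\pi)=\mathbb P_\pi(p_\pi>2p_{\pi_k}).$$

**Lemma 1.** *If $|Y|\le b$, then with probability at least $1-4e^{-u}$ over $N$ independent samples,*
$$|(\hat{\mathbb E}-\mathbb E)Y|\le C\Big(\sqrt{\mathbb EY^2\,u/N}+bu/N\Big),\qquad \Big|\sqrt{\hat{\mathbb E}Y^2}-\sqrt{\mathbb EY^2}\Big|\le Cb\sqrt{u/N}.$$

*Proof.* The first bound is Bernstein's inequality. For the second, apply the first to $Y^2$ and use $\mathbb EY^4\le b^2\mathbb EY^2$. ∎

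**Lemma 2.** *For all policies $\pi,\pi'$:*

1. $J(\pi)-J(\pi_k)=S(\pi)+\int e_\pi(1+r)$.
2. $V(\pi,\pi')\le6d_H(\pi,\pi')$.
3. $0.29\sqrt{U(\pi)}\le d_H(\pi,\pi_k)\le V(\pi,\pi_k)+(\int e_\pi)^{1/2}$.
4. $\int|e_{\pi'}-e_\pi|\le4\sqrt{U(\pi)}\,d_H(\pi,\pi')+2d_H^2(\pi,\pi')$.

*Proof.* Part 1 follows from $p_\pi=\bar w_\pi p_{\pi_k}+e_\pi$. Part 2 holds because $x\mapsto\min\{x^2,8\}$ is $2\sqrt8$-Lipschitz.

For the left side of part 3, note that $\sqrt{p_\pi}-\sqrt{p_{\pi_k}}\ge(1-2^{-1/2})\sqrt{p_\pi}$ wherever $p_\pi>2p_{\pi_k}$. For the right side, use
$$(\sqrt w-1)^2\le(\min\{w,8\}-1)^2+(w-8)_+,$$
together with $e_\pi=p_\pi$ wherever $p_{\pi_k}=0$.

For part 4, the derivative of $x\mapsto(x^2-8y^2)_+$ on $x\ge0$ is at most $4(x-\sqrt2y)_+$. Its increment between $x$ and $x'$ is therefore at most $4|x'-x|(x-\sqrt2y)_++2|x'-x|^2$ in absolute value. Substitute $(x,x',y)=(\sqrt{p_\pi},\sqrt{p_{\pi'}},\sqrt{p_{\pi_k}})$, integrate, and apply Cauchy–Schwarz. ∎

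Condition on the past, apply Lemma 1, and take a union bound. With probability at least $1-\delta/2$, each of the first $10^4\epsilon^{-2}+2$ batches satisfies, for all $\pi,\pi'\in\Pi_0$,
$$|(\hat S-S)(\pi)-(\hat S-S)(\pi')|\le\eta V(\pi,\pi')+\eta^2,\qquad|\hat V(\pi,\pi')-V(\pi,\pi')|\le\eta. \tag{2}$$
On the same event, the fraction $\hat U$ computed in step 2 of round $k+1$ satisfies $|\hat U^{1/2}-U(\pi_{k+1})^{1/2}|\le\eta$. We work on this event in the proofs of the upper bounds.

**Lemma 3.** *Write $\pi_+=\pi_{k+1}$.*

*(i) If round $k+1$ does not stop, then $U(\pi_+)\ge\epsilon^2/49$ and*
$$J(\pi_+)-J(\pi_k)\ge4\eta^2+2\eta\varrho(\pi_+,\pi_k).$$

*(ii) If it stops, then $J(\pi_+)\ge J(\pi_k)-4\eta^2$. Moreover, for all $\pi\in\Pi_0$, with $d_H=d_H(\pi,\pi_+)$,*
$$J(\pi)-J(\pi_+)\le S(\pi)-S(\pi_+)+\tfrac43\epsilon\,d_H+4d_H^2, \tag{3}$$
$$\hat S(\pi)-\hat S(\pi_+)\le2\eta\hat V(\pi,\pi_+)+2\eta\varrho(\pi,\pi_+). \tag{4}$$

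*Proof.* The objective in step 3 vanishes at $\pi_k$. So (2) gives $S(\pi_+)\ge\eta V+2\eta\varrho-3\eta^2$, where $V$ and $\varrho$ are evaluated at $(\pi_+,\pi_k)$. Also $\int e_{\pi_+}\ge\eta(\int e_{\pi_+})^{1/2}-\eta^2$. Parts 1 and 3 of Lemma 2 now give
$$J(\pi_+)-J(\pi_k)\ge\eta\,d_H(\pi_+,\pi_k)+2\eta\varrho-4\eta^2.$$

If the round does not stop, then $\sqrt{U(\pi_+)}\ge\epsilon/\sqrt{40}-\eta\ge\epsilon/7$. Hence $d_H(\pi_+,\pi_k)\ge8\eta$, which proves (i).

If it stops, then $\sqrt{U(\pi_+)}\le\epsilon/6$, and (3) follows from parts 1 and 4 of Lemma 2. Inequality (4) follows from optimality in step 3 and the triangle inequality. ∎

Since $J\in[0,1]$ and $4\eta^2=10^{-4}\epsilon^2$, the algorithm stops within $10^4\epsilon^{-2}+2$ rounds.

**Lemma 4.** *Suppose $\langle\nabla J(\theta),\Delta\rangle\le\epsilon^2+K\|\Delta\|_F^2$ for all $\Delta\in\Theta-\theta$, where $K\ge1/2$. Then $\mathcal N_0(\theta)^2\le4K\epsilon^2$. In particular, an $\epsilon$-stationary policy in a linear-Gaussian class has $\mathcal N_0\le4\epsilon$.*

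*Proof.* For the first claim, take $\Delta=\Delta^+/(2K)$ and use (1).

For linear-Gaussian policies, $w=p_{\theta+\Delta}/p_\theta$ satisfies $\log w=\langle g_\theta,\Delta\rangle-\frac12\sum_t\|B(s_t)\Delta\|^2$. Thus $d_H^2\le\mathrm{KL}(p_\theta\|p_{\theta+\Delta})=\frac12\|\Delta\|_F^2$. Using $w-1\ge\log w$, as in Le Roux (2016), we get
$$J(\theta+\Delta)-J(\theta)\ge\mathbb E_\theta[r\log w]\ge\langle\nabla J(\theta),\Delta\rangle-\tfrac12\|\Delta\|_F^2.$$
So the hypothesis holds with $K=3$. ∎

### A.1 Proof of Theorem 1

The bounds on the number of trajectories and on $J(\hat\pi)$ follow from Lemma 3. For $\pi\in\Pi_0$, inequalities (2) and (4) and part 2 of Lemma 2 give $S(\pi)-S(\hat\pi)\le18\eta d_H+3\eta^2$. By (3),
$$J(\pi)-J(\hat\pi)\le1.5\,\epsilon\,d_H+4d_H^2+3\eta^2\le5d_H^2+0.6\,\epsilon^2 .$$
Moving $\pi$ by Hellinger distance $\epsilon^2/40$ changes $J(\pi)-5d_H^2(\pi,\hat\pi)$ by at most $(1+10\sqrt2)\epsilon^2/40\le0.4\epsilon^2$. This gives Definition 1 on all of $\Pi$. ∎

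### A.2 Proof of Theorem 2

For $\theta,\theta'\in\Theta$, put $\Delta=\theta'-\theta$, $\theta_x=\theta+x\Delta$ and $Z_x=\langle g_{\theta_x},\Delta\rangle$. Assumption 1 gives
$$(\mathbb E_{\theta_x}|Z_x|^m)^{1/m}\le C\sqrt m\|\Delta\|\qquad(m\ge1).$$

**Lemma 5.** *If $\mathbb P_{\theta'}(p_{\theta'}>2p_\theta)\ge\epsilon^2/49$, then $\|\Delta\|\ge c\log^{-3/2}(1/\epsilon)$.*

*Proof.* Let $z_x=(1-p_\theta/p_{\theta_x})_+$ and $Y=\sup_{x\in[0,1]}\mathbb E_{\theta_x}z_x^m$, where $m\ge2$. Pointwise,
$$|\partial_x(p_{\theta_x}z_x^m)|=p_{\theta_x}|Z_x|\big(z_x^m+mz_x^{m-1}(1-z_x)\big)\le m\,p_{\theta_x}|Z_x|z_x^{m-1}.$$
Integrating from $z_0=0$ and applying Hölder's inequality gives $Y\le Cm^{3/2}\|\Delta\|Y^{1-1/m}$. The probability in the lemma is at most $2^mY\le(2Cm^{3/2}\|\Delta\|)^m$. Take $m=\lceil\log_2(49/\epsilon^2)\rceil$. ∎

The next lemma replaces the additive errors in (2) by errors that vanish with $\Delta$.

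**Lemma 6.** *With probability at least $1-\delta/2$, in each of the first $10^4\epsilon^{-2}+2$ rounds and for all net points $\theta,\theta'$,*
$$|(\hat S-S)(\theta')-(\hat S-S)(\theta)|\le C\eta V+C\eta^2\|\Delta\|,\qquad\hat V\le V+C\eta\|\Delta\|,$$
*where $V$ and $\hat V$ are evaluated at $(\theta,\theta')$.*

*Proof.* Let $X=\bar w_{\theta'}-\bar w_\theta$, so that $|X|\le\int_0^1\bar w_{\theta_x}|Z_x|\,dx$. We have $\mathbb E[\bar w_{\theta_x}^m|Z_x|^m]\le8^{m-1}\mathbb E_{\theta_x}|Z_x|^m$. Hence $(\mathbb E|X|^m)^{1/m}\le C\sqrt m\|\Delta\|$, and so $\mathbb Ee^{2X^2/b^2}\le2$ for $b=C\|\Delta\|$.

Split $X=X_1+X_2$ with $X_2=X\mathbf 1\{X^2>b^2\log(2/\eta^2)\}$. Then $\mathbb Ee^{X_2^2/b^2}\le1+\eta^2$, so $\mathbb EX_2^2\le b^2\eta^2$. By Chernoff's bound, $\hat{\mathbb E}X_2^2\le2b^2\eta^2$ except with probability $e^{-N\eta^2}$. Since $|X_2|\le X_2^2/b$, both $\mathbb E|X_2|$ and $\hat{\mathbb E}|X_2|$ are then at most $2b\eta^2$.

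Apply Lemma 1 to $X_1$ and to $X_1(1+r)$ with $u=N\eta^2/\log(2/\eta^2)$. Adding the contributions of $X_1$ and $X_2$ gives both inequalities. The net has logarithmic size $O(d\log(MR/\epsilon))$, so a union bound finishes the proof. ∎

*Proof of Theorem 2.* By Lemmas 3(i) and 5, each failed stopping test corresponds to an increase in $J$ of at least $c\epsilon\sqrt\nu\log^{-3/2}(1/\epsilon)$. This bounds the number of trajectories.

Combining (3), (4), Lemma 6 and $\eta\le\sqrt\nu$, every net point $\theta$ satisfies
$$J(\theta)-J(\hat\theta)\le C\epsilon\big(d_H+\sqrt\nu\|\theta-\hat\theta\|\big)+4d_H^2. \tag{5}$$
All terms are Lipschitz in $\theta$ with absolute constants. So (5) holds on all of $\Theta$ with an additional term $C\epsilon^4/(MR^2)$.

Next,
$$\partial_x^2\sqrt{p_{\theta_x}}=\sqrt{p_{\theta_x}}\,\big(\tfrac14Z_x^2+\tfrac12\Delta^\top\nabla^2\log p_{\theta_x}\Delta\big)$$
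has $L^2$ norm at most $CM\|\Delta\|^2$. Take any $\Delta\in\Theta-\hat\theta$, and put $\theta=\hat\theta+h\Delta$ with $h=\epsilon^2/(MR^2)$. Taylor's formula for $\sqrt{p_\theta}$ in $L^2$ gives
$$d_H\le\tfrac h2\|\Delta\|_{F(\hat\theta)}+CMR^2h^2,\qquad J(\theta)-J(\hat\theta)\ge h\langle\nabla J(\hat\theta),\Delta\rangle-CMR^2h^2 .$$
Also $d_H\le hR/2$. Substituting into the extension of (5) and dividing by $h$ yields
$$\langle\nabla J(\hat\theta),\Delta\rangle\le C\epsilon\|\Delta\|_{F+\nu I}+C\epsilon^2 .$$
Taking $\Delta=\Delta^+$ and using (1) gives $\mathcal N_\nu\le C\epsilon$. If $F\succeq\nu I$, then $F+\nu I\preceq2F$, and the same inequality gives $\mathcal N_0\le C\epsilon$. ∎

### A.3 A Landscape with No Early Stationary Point

Fix $L\ge1$ with $L+1\le2\Lambda$.

**Steps and levels.** Define words recursively by
$$W_0=(0),\qquad W_j=(j)\,W_{j-1}\,(j)\,W_{j-1}\,(j).$$
Write $W_L=(\ell_1,\dots,\ell_T)$, and call $\ell_k$ the *level* of step $k$. Induction shows the following.

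- Consecutive levels differ by exactly one, and $\ell_1=\ell_T=L$.
- We have $T\le4\cdot2^L$, and exactly $2^L$ steps have level $0$.
- The maximal runs of levels at most $j$ are the copies of $W_j$.
- The sum of $2^{\ell_k}$ over a copy of $W_j$ is $(3j+1)2^j$.

For $k<T$, let $k^+$ be the first later step of level at least $\ell_k$. Put $T^+=\infty$.

**Time profiles.** Let $t_1=0$ and $t_{k+1}=t_k+2^{\min\{\ell_k,\ell_{k+1}\}}$ for $k<T$. Add the points $t_0=-2^L$ and $t_{T+1}=t_T+2^L$.

Let $b_k$ be the piecewise linear hat function on $[t_{k-1},t_{k+1}]$ with $b_k(t_k)=1$. Its integral $\beta_k$ lies in $[2^{\ell_k-1},2^{\ell_k}]$. With $P_\infty=0$, define
$$P_k(t)=\frac1{\beta_k}\int_{-\infty}^tb_k,\qquad h_k=\beta_k+\sum_{i:\,i^+=k}h_i,\qquad\phi_k=h_k(P_k-P_{k^+}).$$
The ratio $b_{k+1}/b_k$ is nondecreasing, so $P_k\ge P_{k+1}$ and $\phi_k\ge0$. The recursion gives $\sum_k\phi_k=\sum_k\beta_kP_k$, and therefore
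$$\sum_k\phi_k'(t)=1\qquad\text{on }[0,t_T]. \tag{6}$$
Unrolling the recursion writes $h_k$ as a sum of distinct terms $\beta_i$ from one copy of $W_{\ell_k}$. Hence $h_k\le(3\ell_k+1)2^{\ell_k}$.

Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,0.5]$ and $1$ on $[0.6,\infty)$. The function $\phi_k$ vanishes outside $A_k=[t_{k-1},t_{k^++1}]$, where $A_T=[t_{T-1},\infty)$. Define the window
$$\omega_k(t)=\chi\big(1-2^{-\ell_k}\,\mathrm{dist}(t,A_k)\big).$$

**Registers.** Let $i_1<i_2<\cdots$ be the steps of level $j$. Their times are at least $2^j$ apart, and $i_n^+\le i_{n+1}$. Whenever $i_{n+1}$ exists, $\omega_{i_n}$ is therefore supported in
$$[\,t_{i_n}-1.5\cdot2^j,\ t_{i_{n+1}}+1.5\cdot2^j\,].$$
So $\omega_{i_n}$ and $\omega_{i_{n'}}$ have disjoint supports when $n'\ge n+5$.

Give each level five *registers*, each a variable in the unit ball of $\mathbb R^q$. Assign the steps of that level to these registers cyclically. Steps that share a register then have disjoint windows.

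Each step $k\ge2$ has a *key*, which is a unit vector $u_k\in\mathbb R^q$. Let $s_k$ be the inner product of $u_k$ with the register of step $k$, and set $s_1\equiv1$.

**The landscape.** Let $\Gamma(s)=\chi(s-0.1)$ and $\xi(s)=(1+\sin s)/2$. Let $E=\{(k,i):i\le k+1,\ |\ell_i-\ell_k|\le1\}$. For a *clock* $t\in[0,t_T]$ and registers $w$, define
$$\Phi(t,w)=\sum_k\phi_k(t)\big(2\Gamma(s_k)-1\big)+\kappa\sum_{(k,i)\in E}2^{\ell_k}\omega_k(t)\,\omega_i(t)\,\chi(s_k)\,\xi(s_i). \tag{7}$$
The first sum rewards holding keys. In the second, holding key $k$ creates a gradient toward key $i$.

At any $t$, only $O(\Lambda)$ terms of the second sum are active, and each has $t$-derivative $O(1)$. Choose $\kappa=c_1/\Lambda$ so that the second sum contributes at most $1/2$ to $|\partial_t\Phi|$.

A *block* is either a register or the clock. The clock has level $0$.

**Lemma 7.** *At every feasible point with $s_T\le0.7$, there are a block $y$, of level $j$ say, and a feasible value $y'$ for it such that*
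$$\|y'-y\|\le2,\qquad\langle\nabla_y\Phi,y'-y\rangle\ge\begin{cases}1/2&\text{if $y$ is the clock,}\\ \kappa2^j/27&\text{if $y$ is a register.}\end{cases}$$

*Proof.* Choose $k<T$ with $t\in[t_k,t_{k+1}]$. Call step $i$ *live* if $i\le k+1$ and $i^+\ge k$. Live steps have $\omega_i(t)=1$, and all other steps have $\phi_i'(t)=0$. Moreover $\phi_i'(t)\le0$ unless $i\in\{k,k+1\}$.

*Case 1: some pair $(i',i)\in E$ of live steps has $s_{i'}\ge0.6$ and $s_i\le0.7$.* Every term of (7) is nondecreasing in $s_i$ on $[-1,1]$, and $\xi'\ge1/4$ there. So $\partial_{s_i}\Phi\ge\kappa2^{\ell_i}/8$.

No other step using the register $y$ of step $i$ is active at time $t$, so $\nabla_y\Phi=(\partial_{s_i}\Phi)u_i$. Take $y'=u_i$ and use $1-s_i\ge0.3$.

*Case 2: both $s_k$ and $s_{k+1}$ are below $0.6$.* Then $k\ge2$, so $t\ge1$. By (6),
$$\partial_t\Phi\le-1+2\sum_i\phi_i'(t)\Gamma(s_i)+\tfrac12\le-\tfrac12.$$
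Move the clock to $t-1$.

*Case 3: neither case holds.* All four pairs formed from $k$ and $k+1$ are in $E$, and both steps are live. Thus $s_k,s_{k+1}>0.7$.

We show by downward induction that $s_i>0.7$ for every live $i<k$. Since Case 1 fails, it suffices to find a live step $i'\in(i,k]$ with $|\ell_{i'}-\ell_i|\le1$. If $i=k-1$, take $i'=k$. Otherwise all steps strictly between $i$ and $k$ have level below $\ell_i$, and $\ell_{i+1}=\ell_i-1$. Let $i'$ be the last step before $k$ of level $\ell_i-1$. Then $(i')^+\ge k$, so $i'$ is live.

Therefore $\Gamma(s_i)=1$ for all live $i$, and (6) gives $\partial_t\Phi\ge1/2$. Since $s_T\le0.7$, we have $k+1<T$, and so $t+1\le t_T$. Move the clock to $t+1$. ∎

### A.4 Proof of Theorem 3

**Parameters.** Choose absolute constants in the following order: $c_2$ small, then $C_3$ and $C_4$ large. Set
$$\sigma=c_2\Lambda^{-2},\qquad\sqrt\mu=\max\{\sqrt\nu,\ C_3C_4\Lambda^5\epsilon\},\qquad\alpha=C_3\Lambda^3\epsilon\sqrt\mu .$$
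Then $C_4\Lambda^2\alpha\le\mu\le1/2$. Let $L$ be the largest integer with $C_4\Lambda^2\alpha2^L\le1$. Then $L\ge1$ and $2^{L+1}\le\epsilon^{-2}$, so $L+1\le2\Lambda$.

Let $q=\lfloor(d-1)/(5L+5)\rfloor\ge d/(20\Lambda)$. The policy parameter is $\theta=(t,w)/\sigma$. Any unused coordinates range over a separate unit ball. Thus $\Theta$ is a product of an interval and balls, and its diameter is $\tilde O(\epsilon^{-2})$.

**The MDP.** Assign each term of (7) to the smallest level among the steps it involves. This writes
$$\Phi(t,w)=\sum_{j=0}^L2^jG_j(2^{-j}t,w),$$
where $G_j$ involves only registers of levels $j$ and $j+1$. The formula defines $G_j(x,w)$ for all real $x$ and all register values.

At each $x$, only $O(1)$ terms of $G_j$ are active. Each is a coefficient of size at most $C\Lambda$ times a product of at most four univariate functions. These functions have absolutely bounded values, derivatives and Lipschitz constants of derivatives. Consequently $|G_j|$ and $\|\nabla G_j\|$ are at most $C\Lambda$. This remains true if some terms, or some factors $\chi$ or $\Gamma$, are set to zero.

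Let $\tilde G_j$ be $G_j$ with each register first projected onto the ball of radius $R_0=2+\sigma\sqrt q$.

The initial state is $j\in\{0,\dots,L\}$ with probability
$$m_j=\min\{4^j\mu,1\}/(4\Lambda).$$
Otherwise it is a state $\star$, whose probability is at least $1/2$. Actions lie in $\mathbb R^d$.

The matrix $B(j)$ is diagonal. It equals $2^{-j}$ on the clock, $1$ on registers of levels $j$ and $j+1$, and $0$ elsewhere. Also $B(\star)=\sqrt{2\mu}\,I$, and $B=0$ at terminal states.

After action $a$ in state $j$, the process moves to a terminal state of return $1$ with probability
$$\tfrac12+\alpha2^j\,\tilde G_j(\sigma a)/m_j, \tag{8}$$
and otherwise to one of return $0$. From $\star$ this probability is $1/2$. For large $C_4$, (8) lies in $[1/4,3/4]$.

Since $\|B\|\le1$, Assumptions 1 and 2 hold with $M=1$. The Fisher matrix $F=\mathbb E[B^\top B]$ is diagonal, depends on neither $\theta$ nor the keys, and satisfies $F\succeq\mu I$. For $A\in\{F,F+\nu I\}$, the restriction of $A$ to a block of level $j$ is $a_yI$, where
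$$\mu\le a_y\le4\cdot4^j\mu. \tag{9}$$

**Lemma 8.** *If $s_T\le0.7$, then $\min\{\mathcal N_0(\theta),\mathcal N_\nu(\theta)\}>\epsilon$.*

*Proof.* We have $J=\frac12+\alpha\bar\Phi$, where $\bar\Phi=\sum_j2^j\bar G_j(2^{-j}t,w)$ and $\bar G_j$ is the convolution of $\tilde G_j$ with $N(0,\sigma^2I)$.

The product form of the terms gives
$$\|\nabla G_j(x',w')-\nabla G_j(x,w)\|\le C\Lambda\Big(|x'-x|+\sum_k|s_k'-s_k|\Big),$$
where the sum runs over the $O(1)$ steps of levels $j$ and $j+1$ that are active at $x'$. Under the noise, each $s_k'-s_k$ with $k\ge2$ is $N(0,\sigma^2)$ and independent of $x'$. The projection acts with probability at most $10e^{-1/(2\sigma^2)}\le\sigma$. Therefore
$$\|\nabla\bar G_j-\nabla G_j\|\le C\Lambda\sigma \tag{10}$$
at feasible points.

So $\nabla\bar\Phi-\nabla\Phi$ has norm at most $C\Lambda^2\sigma$ on the clock, and at most $C\Lambda\sigma2^j$ on a register of level $j$. Take the block from Lemma 7 and put $g=\nabla_y\bar\Phi$. For small $c_2$,
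$$\langle g,y'-y\rangle\ge c\kappa2^j,\qquad\|g\|\le C\Lambda^22^j .$$

The maximization in Definition 2 splits over blocks. The displacement $v$ of $y$ maximizes $\alpha\langle g,v\rangle-a_y\|v\|^2/(2\sigma^2)$ over feasible displacements. Its optimality condition, tested against $y'$, gives
$$\alpha\langle g,y'-y\rangle\le\|v\|\big(\alpha\|g\|+2a_y/\sigma^2\big).$$
Let $\mathcal N$ denote either of the two measures. Then $\|v\|\le\sigma\mathcal N/\sqrt{a_y}$. Using (9), $\alpha\le\mu$ and $\sigma\le1/\Lambda$, we obtain
$$c\alpha\kappa2^j\le C\mathcal N2^j\sqrt\mu/\sigma.$$
Hence $\mathcal N\ge c\,c_1c_2C_3\,\epsilon$, which exceeds $\epsilon$ for large $C_3$. ∎

**Lemma 9.** *Draw the keys independently and uniformly from the unit sphere. Let $\mathcal I=q/32$ for in-class learners and $\mathcal I=q/(8R_0^2)$ for arbitrary learners. Let $\iota=C\Lambda^5\epsilon^2$ and $N_0=\lceil\mathcal I/(2\iota)\rceil$. A learner that uses at most $2^LN_0$ trajectories outputs a point with $s_T\le0.7$ with probability at least $1/2$.*

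*Proof.* Let $k_1<\dots<k_{2^L}$ be the steps of level $0$. Divide the episodes into $2^L$ phases of length $N_0$.

*The ideal run.* In phase $n$, replace $\chi(s_i)$ and $\Gamma(s_i)$ in (8) by zero for all $i\ge k_n$. The transitions in phase $n$ then involve only keys $u_i$ with $i\le k_n$. The key $u_{k_n}$ occurs only in the term $(k_n-1,k_n)\in E$, which belongs to state $0$. Couple the ideal and real runs so that they agree as long as their transition probabilities agree.

*Exposure.* For an in-class learner, say that an episode *exposes* key $i$ if the chosen parameter has $s_i>1/4$. For an arbitrary learner, say so if the scaled and projected action has $s_i>1/2$.

A uniform unit vector $u$ satisfies $\mathbb P(\langle u,v\rangle>x\|v\|)\le e^{-qx^2/2}$. So a choice that is independent of $u_i$ exposes it with probability at most $e^{-\mathcal I}$.

For an in-class learner, the Gaussian noise raises a given $s_i$ by more than $1/4$ with probability at most $e^{-1/(32\sigma^2)}$. Projection cannot increase a positive $s_i$. Apart from this noise event, the two runs can separate in phase $n$ only if some key $i\ge k_n$ is exposed.

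*Exposure in the ideal run.* Fix an episode in phase $n$. For $i>k_n$, the history is independent of $u_i$, so the exposure probability is at most $e^{-\mathcal I}$.

For $i=k_n$, compare with a reference run in which the term $(k_n-1,k_n)$ is also deleted. In that run, the history up to the current choice is independent of $u_{k_n}$. The deletion changes (8) only in state $0$, and by at most $2\alpha\kappa/m_0$. Given the keys and the past, the $\chi^2$ divergence of one episode is therefore at most
$$m_0\cdot\tfrac{16}3\,(2\alpha\kappa/m_0)^2\le\iota .$$
The likelihood ratio of the history thus has second moment at most $(1+\iota)^{N_0-1}\le e^{\mathcal I/2}$ under the reference run. By Cauchy–Schwarz, the exposure probability is at most $e^{-\mathcal I/4}$.

*Conclusion.* Since $T>k_{2^L}$, the output of the ideal run is independent of $u_T$. So the real output has $s_T>0.7$ with probability at most
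$$2^LN_0\,T\,\big(e^{-\mathcal I/4}+e^{-1/(32\sigma^2)}\big)+e^{-q/5}.$$
Here $2^LN_0T\le Cd\epsilon^{-6}$ and $\mathcal I\ge\min\{q/128,\,1/(32\sigma^2)\}$. The bound is at most $1/2$ when $d\ge C\Lambda^2$ and $c_2$ is small. ∎

*Proof of Theorem 3.* By the choice of $L$,
$$2^LN_0\ge\frac{c\,\mathcal I}{\Lambda^{10}\epsilon^3\sqrt\mu}\ge\frac{c\,\mathcal I}{\Lambda^{15}\epsilon^3(\epsilon+\sqrt\nu)} .$$
For in-class learners $\mathcal I\ge cd/\Lambda$, and for arbitrary learners $\mathcal I\ge1$. Combine Lemmas 8 and 9, and fix keys for which the failure probability is at least its average. ∎

*Proof of Corollary 1.* The lower bound is Theorem 3(a). For the upper bound, use Theorem 2 when $\nu\ge\epsilon^2$. Otherwise use Theorem 1 and Lemma 4. In both cases run the algorithm at accuracy $\epsilon/C$. ∎

### A.5 Proof of Theorem 4

Take the construction of Appendix A.4 with $\nu=0$ and accuracy $C\epsilon$. We change it so that exposing a key requires naming it exactly.

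**The class.** By random selection, there is a set $\mathcal C$ of at least $e^{cq}$ unit vectors in $\mathbb R^q$ with pairwise inner products at most $1/8$. Suppose $n\ge1$ of them have inner product above $1/2$ with one vector of norm at most one. The norm of their sum gives $n^2/4<n+n(n-1)/8$, so $n\le6$. Draw the keys independently and uniformly from $\mathcal C$.

In state $j$, the policy outputs its Gaussian action as before. For each register $y$ of level $j$ or $j+1$, it also outputs two symbols, independently of everything else.

- The first symbol equals $u\in\mathcal C$ with probability $\Gamma(\langle y,u\rangle)/8$, and is blank otherwise.
- The second symbol equals $u\in\mathcal C$ with probability $\chi(\langle y,u\rangle)/8$, and is blank otherwise.

In (8), for $k\ge2$, replace $\Gamma(s_k)$ and $\chi(s_k)$ by eight times the indicator that the corresponding symbol equals $u_k$. This changes the bound on $|G_j|$ by a constant factor.

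In expectation, the only change is that $\Gamma$ and $\chi$ are no longer smoothed. So (10) and Lemma 8 still hold, with $\mathcal N_0$ computed from the Fisher matrix $F$ of the Gaussian part.

**Information.** Say that an episode exposes key $i$ if a symbol for its register equals $u_i$. For any behavior policy, a choice independent of $u_i$ does so with probability at most $2/|\mathcal C|$. An output independent of $u_T$ has $s_T>0.7$ with probability at most $6/|\mathcal C|$.

The proof of Lemma 9 therefore applies to arbitrary learners with $\mathcal I=cq$. Reaching $\mathcal N_0\le C\epsilon$ with probability $2/3$ thus needs at least $cd\epsilon^{-4}\Lambda^{-16}$ trajectories.

**Stationarity.** A nonnegative function on $\mathbb R$ with bounded second derivative has a Lipschitz square root. So $\sqrt\chi$ and $\sqrt\Gamma$ are Lipschitz. Each blank has probability at least $1/4$. It follows that
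$$d_H^2(\pi_\theta,\pi_{\theta+\Delta})\le C\|\Delta\|_F^2.$$

In state $j$, the action law is a product of at most 21 factors. The first and second derivatives of each factor along $\Delta$ have $L^1$ norms at most $C\|B(j)\Delta\|$ and $C\|B(j)\Delta\|^2$. Hence $|\Delta^\top\nabla^2J\,\Delta|\le C\|\Delta\|_F^2$.

By the first part of Lemma 4, every $2\epsilon$-stationary policy of this class has $\mathcal N_0\le C\epsilon$. This constant is absolute, and it fixes the accuracy chosen at the start of the proof.

**A finite subclass.** Let $\Pi$ consist of the policies in a $c\epsilon^2$-net of $\Theta$, so that $\log|\Pi|\le Cd\Lambda$. By the last step of Appendix A.1, a policy that is $\epsilon$-stationary in $\Pi$ is $2\epsilon$-stationary in the full class. Taking $d=\lfloor cD/\Lambda'\rfloor$ proves the theorem. ∎
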